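# GEOMETRIC ERGODICITY OF THE NONPARAMETRIC AUTOREGRESSIVE BOOTSTRAP: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Franke, Kreiss, Mammen and Neumann on geometric ergodicity with uniform constants. The hypotheses are a geometric drift towards a small set and a positive lower bound on the probability of staying in that set for one step. The proof applies Doeblin's argument to the distributions that obey a single moment bound, and all constants are explicit. Under the growth, positivity and consistency conditions of those authors, we deduce geometric absolute regularity of the autoregressive bootstrap process for large samples, on an event of probability tending to one. If the innovation density is also Lipschitz and of bounded variation, the stationary bootstrap density converges uniformly on that event.

2020 Mathematics Subject Classification. Primary 60J05; secondary 62G09, 62M10.

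Key words and phrases. Bootstrap, nonparametric autoregression, Doeblin's argument, geometric ergodicity, absolute regularity.

## 1. INTRODUCTION

The autoregressive bootstrap simulates a Markov chain whose transition kernel is estimated from the data. Mixing bounds for this chain are useful only if they hold uniformly over the kernels that are likely to occur. Franke, Kreiss, Mammen and Neumann (1998), henceforth FKMN, obtained such bounds from their main result, Theorem 2.1, which gives geometric ergodicity with constants determined by a drift condition and a minorization condition. Their proof takes the existence of an invariant measure from recurrence theory, splits two copies of the chain, and bounds the coupling time by means of interlaced stopping times and last-exit decompositions.

Other quantitative approaches use renewal theory, as in Meyn and Tweedie (1994) and Baxendale (2005), or a bivariate drift, as in Rosenthal (1995). The shortest proofs known to us are those of Hairer and Mattingly (2011) and Cañizo and Mischler (2023). The former tune a weighted norm and verify a contraction in two separate cases. The latter give, besides a version of that proof, an argument based on the Jordan decomposition and a $2\times2$ system of inequalities. Both require a minorization, or a local contraction, on a large sublevel set of the drift function, which FKMN do not assume. This route therefore has two stages: one extends the minorization for some power of the kernel, and then proves the contraction.

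In the proof below the second stage shrinks to one line. We consider the distributions under which the drift function has mean at most $2B$, for a suitable $B$. After a fixed number of steps, each of them has mean at most $B$ and dominates a common measure of mass at most $1/2$. Both facts are read off from the same inequality. Removing the common part and renormalizing at most doubles the mean, so the remainder is back in the class and the step can be repeated. No stopping time, adapted norm or case distinction is needed, and no ergodic theorem is quoted.

Removing a common component is Doeblin's idea, and it also underlies the lower bound functions of Lasota and Yorke (1982). Its repeated use within an invariant class of densities is well known for expanding maps; see Young (1999) and Zweimüller (2004). The closest model for our argument is Korepanov, Kosloff and Melbourne (2019, Lemma 3.4 and Propositions 4.3 and 4.4), who use log-Hölder densities. Iterating the drift inequality to find mass on the small set appears in the proof of Theorem 3.4 of Hairer and Mattingly (2011). Our contribution is to combine these devices on a class defined by a moment bound, where the remainder is controlled by positivity alone.

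Section 2 states the main theorem and Section 3 its consequences for the bootstrap. The proofs are in Section 4. Results of FKMN are quoted from the 1998 preprint.

## 2. MIXING OF MARKOV CHAINS: GEOMETRIC ERGODICITY FROM A MOMENT BOUND

Let $\{X_t\}$ be a Markov chain on $\mathbb R$ with transition kernel $P$. We write $\mu(f)=\int f\,d\mu$, $Pf(x)=\int f(y)P(x,dy)$ and $\mu P=\int\mu(dx)P(x,\cdot)$. The total variation norm $\|\cdot\|$ is normalized so that probability measures have norm 1. The first assumption describes the drift.

**(A1)** There are a measurable function $V:\mathbb R\to[0,\infty)$, a Borel set $K$ and constants $\rho>1$, $\varepsilon>0$, $0\le A<\infty$ such that

- (i) $PV(x)\le\rho^{-1}V(x)-\varepsilon$ for $x\notin K$,
- (ii) $PV(x)\le A$ for $x\in K$.

The second concerns transitions from $K$.

**(A2)** There are $n_0\in\mathbb N$, $\gamma,\kappa\in(0,1]$ and a probability measure $\phi$ such that, for all $x\in K$,

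- (i) $P^{n_0}(x,\cdot)\ge\gamma\phi$,
- (ii) $P(x,K)\ge\kappa$.

The assumptions of FKMN are the special case in which $V(x)=|x|$ and $K$ is compact. Define

$$
B=\frac{(A+\varepsilon)\rho}{\rho-1},\qquad L=\left\lceil\frac{\log(4B/\varepsilon)}{\log\rho}\right\rceil,\qquad N=L+n_0,\qquad \alpha=\frac{\gamma\kappa^L\varepsilon}{2B},\qquad r=(1-\alpha)^{-1/N}.
$$

Since $B>\varepsilon$, we have $L\ge1$, $0<\alpha<1/2$ and $r>1$. Let

$$
\mathcal C=\{\mu:\ \mu\text{ is a probability measure and }\mu(V)\le 2B\}.
$$

The next lemma says that Doeblin's decomposition can be carried out without leaving $\mathcal C$.

**Lemma 2.1.** *Assume (A1) and (A2), and let $\mu\in\mathcal C$. Then $\mu P\in\mathcal C$, and*

$$
\mu P^N=\alpha\phi+(1-\alpha)\mu'\qquad\text{for some }\mu'\in\mathcal C.
$$

Iterating it gives the main theorem.

**Theorem 2.1.** *Assume (A1) and (A2). Then the chain has a unique stationary distribution $\pi$, and $\pi(V)\le B$. For every probability measure $\mu$ with $\mu(V)<\infty$ and all $n\ge0$,*

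$$
\int\|P^n(x,\cdot)-\pi\|\,\mu(dx)\le C_\mu r^{-n},\qquad C_\mu=4\left(1+\frac{\mu(V)}{B}\right). \tag{2.1}
$$

*In particular, $C_\pi\le8$ and $C_{\delta_{x_0}}=4(1+V(x_0)/B)$. The constants $B$ and $r$ depend only on $\rho,\varepsilon,A,n_0,\gamma,\kappa$.*

**Remark 1.**

(i) This contains Theorem 2.1 of FKMN, where $\mu=\pi$ or $\mu=\delta_{x_0}$. In the second case $C_\mu$ must depend on $x_0$. Indeed, for a stable Gaussian AR(1) chain with nonzero coefficient and fixed $n$, $\|P^n(x_0,\cdot)-\pi\|\to2$ as $|x_0|\to\infty$.

(ii) We do not claim that the rate $r$ is sharp.

Absolute regularity is measured by the coefficients

$$
\beta(n)=\sup_{t\ge0}E\Big[\sup_{D\in\sigma(X_s,\,s\ge t+n)}\big|\Pr(D\mid X_0,\dots,X_t)-\Pr(D)\big|\Big].
$$

**Corollary 2.1.** *Assume (A1) and (A2), and let $X_0\sim\mu$ with $\mu(V)<\infty$. Then $\beta(n)\le(C_\mu+4)r^{-n}$. If $\mu=\pi$, then $\beta(n)\le8r^{-n}$.*

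## 3. APPLICATION TO THE AUTOREGRESSIVE BOOTSTRAP

**3.1. Absolute regularity of the bootstrap process.** We now take up the model of FKMN.

**(A3)** $X_t=m(X_{t-1})+\xi_t$, where the $\xi_t$ are i.i.d. with density $p$, and

- (i) $|m(x)|\le C_1+C_2|x|$ for all $x$, with $C_1<\infty$ and $0\le C_2<1$,
- (ii) $E|\xi_t|<\infty$,
- (iii) for some $C_3,C_4>0$ and $I=[-C_5,C_5]$ with $C_5>(C_1+E|\xi_t|)/(1-C_2)$, we have $p\ge C_3$ on
$$\Big[-C_4-\sup_{x\in I}\{m(x)-x\},\ C_4-\inf_{x\in I}\{m(x)-x\}\Big].$$

We check in Section 4 that (A3) implies (A1) and (A2), so that $\pi$ exists. Given estimates $\widehat m$ and $\widehat p$ computed from $X_0,\dots,X_T$, the bootstrap chain is

$$
X_t^*=\widehat m(X_{t-1}^*)+\xi_t^*,
$$

with $\xi_t^*$ i.i.d. from the density $\widehat p$. We denote its kernel by $P^*$.

**(A4)** There are constants $C,\vartheta>0$, Borel sets $\mathcal X_T$ with $\pi(\mathcal X_T^c)\le CT^{-\vartheta}$, and events $\Omega_T$, determined by the sample and with probability tending to 1, on which

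- (i) $|\widehat m(x)|\le C_1+C_2|x|$ for all $x$,
- (ii) $\sup_{x\in\mathcal X_T}|\widehat m(x)-m(x)|\le CT^{-\vartheta}$,
- (iii) $\|\widehat p-p\|_\infty\le CT^{-\vartheta}$,
- (iv) $\|\widehat p-p\|_1\le CT^{-\vartheta}$,
- (v) $\int u^2\widehat p(u)\,du\le C$.

This is condition (A4) of FKMN, with only the second moment retained in (v). We read their $|\widehat m(x)/x|$ in (i) as a misprint for $|\widehat m(x)|$. The probability of $\mathcal X_T^c$ is taken under the stationary law, as in their proof of Lemma 3.1.

**Theorem 3.1.** *Assume (A3) and (A4). There are nonrandom $T_0\ge2$ and $\rho_b>1$ such that, for $T\ge T_0$ and on $\Omega_T$, the bootstrap chain has a unique stationary distribution $\pi^*$, and its stationary version satisfies*

$$
\beta^*(n)\le8\rho_b^{-n}\qquad\text{for all }n\ge0.
$$

Replacing $\Omega_T$ by the empty set for $T<T_0$ does not affect (A4) and gives the formulation of FKMN. Note that $\mathcal X_T$ need not contain $I$. Allowing a general $V$ in (A1) takes care of the points of $I$ at which $\widehat m$ is inaccurate.

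**3.2. Convergence of the stationary density.** With some smoothness of $p$, Theorem 2.1 also allows us to compare $\pi$ and $\pi^*$. The argument is a standard perturbation estimate; compare Rudolf and Schweizer (2018).

**Theorem 3.2.** *Assume (A3) and (A4), and let $p$ be Lipschitz and of bounded variation. There is a nonrandom $C'$ such that, for $T\ge T_0$ and on $\Omega_T$, the distributions $\pi$ and $\pi^*$ have densities $f$ and $f^*$ with*

$$
\|f-f^*\|_\infty\le C'T^{-\vartheta}\log T.
$$

**Remark 2.** This gives the conclusion of Theorem 3.2 of FKMN with any exponent smaller than $\vartheta$. The smoothness hypothesis is their (A7). It is not listed in their statement, but some such condition is necessary. Take $m=0$, $\widehat m=1/T$ and $p=\widehat p$ uniform on $[-6,6]$. Then (A3) and (A4) hold with $(C_1,\dots,C_5)=(1,0,1/12,1,5)$. For $D=(6,6+1/T]$ we get $\pi^*(D)-\pi(D)=1/(12T)$, whereas their bound would make this difference $o(1/T)$.

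## 4. PROOFS

*Proof of Lemma 2.1.* Condition (A1) implies

$$
PV\le\rho^{-1}V-\varepsilon+(1-\rho^{-1})B\,1_K .
$$

Hence $\mu P\in\mathcal C$. Iterating and summing the geometric series gives, for any probability measure $\nu$ and $n\ge1$,

$$
0\le\nu P^n(V)\le\rho^{-n}\nu(V)-\varepsilon+B\max_{0\le j<n}\nu P^j(K). \tag{4.1}
$$

We use this twice with $\nu=\mu$, noting that $\rho^{-n}\mu(V)\le\varepsilon/2$ for $n\ge L$.

With $n=L$, it shows that $\mu P^j(K)\ge\varepsilon/(2B)$ for some $j<L$. By (A2)(ii), each step retains at least the fraction $\kappa$ of the mass on $K$. Thus $\mu P^L(K)\ge\kappa^L\varepsilon/(2B)$, and (A2)(i) yields $\mu P^N\ge\alpha\phi$. Therefore

$$
\mu'=\frac{\mu P^N-\alpha\phi}{1-\alpha}
$$

is a probability measure.

With $n=N$, (4.1) shows that $\mu P^N(V)\le B$. Since $\mu'\le2\mu P^N$, we get $\mu'(V)\le2B$. $\square$

*Proof of Theorem 2.1.* (i) *Cancellation.* Let $\nu_1,\nu_2\in\mathcal C$. By Lemma 2.1,

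$$
(\nu_1-\nu_2)P^N=(1-\alpha)(\nu_1'-\nu_2')\qquad\text{with }\nu_1',\nu_2'\in\mathcal C.
$$

Repeating this, we see that $(\nu_1-\nu_2)P^n$ is $(1-\alpha)^{\lfloor n/N\rfloor}$ times a difference of two probability measures. Hence

$$
\|\nu_1P^n-\nu_2P^n\|\le2(1-\alpha)^{\lfloor n/N\rfloor}\le4r^{-n}. \tag{4.2}
$$

(ii) *Existence of $\pi$.* By (4.1), $\delta_0P^n(V)\le B$ for all large $n$. Fix $k$ with $\nu=\delta_0P^k\in\mathcal C$. Applying (4.2) to $\nu$ and $\nu P^j$, $j\ge1$, shows that $(\nu P^n)$ is a Cauchy sequence in total variation. Its limit $\pi$ is a probability measure, and $\pi P=\lim\nu P^{n+1}=\pi$. For every $s>0$ we have $\pi(V\wedge s)=\lim\nu P^n(V\wedge s)\le B$, so $\pi(V)\le B$.

(iii) *Arbitrary starting points.* Given $x$, put $t=B/(B+V(x))$. Then $\nu_1=t\delta_x+(1-t)\pi$ and $\nu_2=\pi$ belong to $\mathcal C$, and (4.2) reads

$$
t\,\|P^n(x,\cdot)-\pi\|\le4r^{-n}.
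$$

Dividing by $t$ and integrating with respect to $\mu$ gives (2.1). Finally, if $\pi'$ is any stationary distribution, then $\pi'(D)=\int P^n(x,D)\,\pi'(dx)\to\pi(D)$ by bounded convergence. Thus $\pi'=\pi$. $\square$

This completes the proof of the main theorem.

**Remark 3.** The argument is shorter still in the setting of Hairer and Mattingly (2011). Suppose that $PV\le aV+b$ with $0<a<1$ and $b\ge0$, and that $P(x,\cdot)\ge\gamma\phi$ whenever $V(x)\le R$, where $R>b/(1-a)$. Choose $M$ with $b/(1-a)<M<R$ and put

$$
\alpha=\min\{\gamma(1-M/R),\ 1-a-b/M\}.
$$

If $\mu(V)\le M$, then $\mu P\ge\alpha\phi$ by Markov's inequality, and $\mu P(V)\le(1-\alpha)M$. This is the conclusion of Lemma 2.1 for the class $\{\mu:\mu(V)\le M\}$, with $N=1$. Steps (i) to (iii), with $\pi(V)\le(1-\alpha)M$ and $t=\alpha M/(\alpha M+V(x))$, then give

$$
\|P^n(x,\cdot)-\pi\|\le2\left(1+\frac{V(x)}{\alpha M}\right)(1-\alpha)^n .
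$$

Hairer and Mattingly assume $R>2b/(1-a)$. For bounded $PV$, the smaller threshold appears in Brown and Khare (2026).

*Proof of Corollary 2.1.* The link with mixing is due to Davydov (1973); we include the argument. Put $d(x)=\|P^n(x,\cdot)-\pi\|$. For $D\in\sigma(X_s,\,s\ge t+n)$, the Markov property gives a measurable $g$ with $0\le g\le1$ and $\Pr(D\mid X_0,\dots,X_t)=P^ng(X_t)$. Since $|P^ng-\pi(g)|\le d/2$,

$$
|\Pr(D\mid X_0,\dots,X_t)-\Pr(D)|\le\tfrac12d(X_t)+\tfrac12E\,d(X_t).
$$

Hence $\beta(n)\le\sup_t\mu P^t(d)$. Now apply (2.1) to $\mu P^t$. By (4.1) we have $\mu P^t(V)\le\mu(V)+B$, and in the stationary case $\mu P^t=\pi$. $\square$

For the bootstrap we need to verify (A1) and (A2). With the constants of (A3), fix $c$ such that

$$
C_1+E|\xi_t|<c<(1-C_2)C_5,
$$

and partition $I$ into consecutive intervals $I_1,\dots,I_J$ of equal length $h\le C_4/4$. Lebesgue measure is denoted by $\lambda$.

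**Lemma 4.1.** *Let $Q$ be a Markov kernel with density $q(x,y)$, and let $G\subseteq I$ be a Borel set such that*

- *(a) $\lambda(I\setminus G)\le h/2$,*
- *(b) $q(x,y)\ge C_3/2$ for $x\in G$ and $|y-x|\le C_4/2$,*
- *(c) $\int|y|\,Q(x,dy)+C_5\,Q(x,I\setminus G)\le C_2|x|+c$ for all $x$.*

*Then $Q$ satisfies (A1) and (A2) with $K=G$, $V(x)=\max\{|x|,C_5 1_{G^c}(x)\}$, $\phi$ uniform on $I$, and*

$$
\varepsilon=\frac{(1-C_2)C_5-c}{2},\quad \rho^{-1}=1-\frac{\varepsilon}{C_5},\quad A=C_5,\quad n_0=J,\quad \kappa=\frac{C_3h}{4},\quad \gamma=\kappa^J.
$$

*Proof.* Since $V(y)\le|y|+C_5 1_{I\setminus G}(y)$, condition (c) gives $QV\le C_2V+c$. On $G$ this is at most $C_5$. Outside $G$ we have $V\ge C_5$, so

$$
QV\le\Big(C_2+\frac{c+\varepsilon}{C_5}\Big)V-\varepsilon=\rho^{-1}V-\varepsilon .
$$

This proves (A1).

By (a) and (b), $Q(x,G\cap I_j)\ge\kappa$ whenever $x\in G\cap I_i$ and $|i-j|\le1$. This proves (A2)(ii). It also shows that $Q^{J-1}(x,G\cap I_j)\ge\kappa^{J-1}$ for all $x\in G$ and all $j$. One more step gives, for Borel sets $D$,

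$$
Q^J(x,D\cap I_j)\ge\kappa^{J-1}(C_3/2)\,\lambda(D\cap I_j).
$$

Summing over $j$ yields $Q^J(x,D)\ge\kappa^J\phi(D)$. $\square$

*Proof of Theorem 3.1.* (i) *The original chain.* By (A3)(iii),

$$
p(y-m(x))\ge C_3\qquad\text{for }x\in I,\ |y-x|\le C_4. \tag{4.3}
$$

Together with (A3)(i) and the choice of $c$, this shows that Lemma 4.1 applies to $Q=P$ and $G=I$. Thus $\pi$ exists and belongs to $\mathcal C$, and Lemma 2.1 gives $\pi=\pi P^N\ge\alpha\phi$. Consequently,

$$
\lambda(I\setminus\mathcal X_T)\le2C_5\,\alpha^{-1}\pi(\mathcal X_T^c)=O(T^{-\vartheta}). \tag{4.4}
$$

(ii) *The bootstrap chain.* We check the conditions of Lemma 4.1 for $Q=P^*$, $G=I\cap\mathcal X_T$ and large $T$. All bounds are uniform over $\Omega_T$.

Condition (a) follows from (4.4). Once $CT^{-\vartheta}\le\min\{C_3,C_4\}/2$, condition (b) follows from (A4)(ii), (A4)(iii) and (4.3), the latter applied at the point $y+m(x)-\widehat m(x)$.

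For (c), splitting the integral at $|u|=T^{\vartheta/2}$ and using (A4)(iv) and (v) gives $\int|u|\,\widehat p(u)\,du\le E|\xi_t|+2CT^{-\vartheta/2}$. Hence, by (A4)(i),

$$
\int|y|\,P^*(x,dy)\le C_2|x|+C_1+E|\xi_t|+2CT^{-\vartheta/2}.
$$

Moreover, by (4.4) and the integrability of $p$,

$$
\sup_xP^*(x,I\setminus G)\le\|\widehat p-p\|_1+\sup_{D:\,\lambda(D)\le\lambda(I\setminus G)}\int_Dp(u)\,du\longrightarrow0 .
$$

Since $c>C_1+E|\xi_t|$, condition (c) holds for large $T$.

The numerical constants in Lemma 4.1 depend neither on $T$ nor on the sample. Theorem 2.1 and Corollary 2.1 now give the assertion with $\rho_b=r$. $\square$

*Proof of Theorem 3.2.* Let $\Delta(x,y)=|p(y-m(x))-\widehat p(y-\widehat m(x))|$. The hypotheses on $p$ imply that $p$ is bounded and that $p(\cdot+u)-p$ is $O(|u|)$ in both the supremum norm and the $L_1$ norm. By (A4), $\sup_y\Delta(x,y)$ and $\int\Delta(x,y)\,dy$ are therefore $O(T^{-\vartheta})$ uniformly on $\mathcal X_T$, and $O(1)$ uniformly on $\mathbb R$. Since $\pi(\mathcal X_T^c)=O(T^{-\vartheta})$, it follows that

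$$
\sup_y\int\Delta(x,y)\,\pi(dx)=O(T^{-\vartheta}),\qquad \|\pi-\pi P^*\|=\|\pi P-\pi P^*\|=O(T^{-\vartheta}).
$$

The drift function of $P^*$ is at most $|x|+C_5$, so its mean under $\pi$ is at most $B+C_5$. Telescoping and applying (2.1) to $P^*$, we obtain

$$
\|\pi-\pi^*\|\le n\|\pi-\pi P^*\|+\|\pi(P^*)^n-\pi^*\|=O(nT^{-\vartheta}+\rho_b^{-n}).
$$

For $n=\lceil\vartheta\log T/\log\rho_b\rceil$ this is $O(T^{-\vartheta}\log T)$.

By stationarity, $f(y)=\int p(y-m(x))\,\pi(dx)$ and $f^*(y)=\int\widehat p(y-\widehat m(x))\,\pi^*(dx)$ are densities of $\pi$ and $\pi^*$. Uniformly in $y$,

$$
|f(y)-f^*(y)|\le\int\Delta(x,y)\,\pi(dx)+\|\widehat p\|_\infty\|\pi-\pi^*\|=O(T^{-\vartheta}\log T).\qquad\square
$$

## REFERENCES

- Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.
- Brown, A. and Khare, K. (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.
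- Cañizo, J. A. and Mischler, S. (2023). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. *J. Funct. Anal.* **284**, 109830. arXiv:2110.09650.
- Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* **18**, 312–328.
- Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M. H. (1998). Properties of the nonparametric autoregressive bootstrap. Preprint, October 26, 1998. Journal version: *J. Time Ser. Anal.* **23** (2002), 555–585.
- Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In: *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progr. Probab. **63**, Birkhäuser, Basel, 109–117. arXiv:0810.2777.
- Korepanov, A., Kosloff, Z. and Melbourne, I. (2019). Explicit coupling argument for nonuniformly hyperbolic transformations. *Proc. Roy. Soc. Edinburgh Sect. A* **149**, 101–130. arXiv:1602.03795.
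- Lasota, A. and Yorke, J. A. (1982). Exact dynamical systems and the Frobenius-Perron operator. *Trans. Amer. Math. Soc.* **273**, 375–384.
- Meyn, S. P. and Tweedie, R. L. (1994). Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.* **4**, 981–1011.
- Rosenthal, J. S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.* **90**, 558–566.
- Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* **24**, 2610–2639.
- Young, L.-S. (1999). Recurrence times and rates of mixing. *Israel J. Math.* **110**, 153–188.
- Zweimüller, R. (2004). Kuzmin, coupling, cones, and exponential mixing. *Forum Math.* **16**, 447–457.
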